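# Sharp thresholds for visco-Cesàro means methods with demimetric operators and strict pseudocontractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the Cesàro mean of the first $N$ iterates of an $\eta$-demimetric operator on a real Hilbert space is again demimetric, with a constant depending only on $N$ and $\eta$. This happens exactly when $\eta\ell_N<1$, where $\ell_N$ is the largest zero of the Laguerre polynomial of degree $N-1$, and we compute the best constant. We deduce the best averagedness constant for Cesàro means of averaged operators. We also obtain the sharp relaxation bound for a visco-Cesàro Tseng method with demiclosed operators and summable inertia. For an $\eta$-strict pseudocontraction with a fixed point, the method without the Tseng step converges in a larger range. With $L=(1+\eta)/(1-\eta)$, it converges strongly if $L^N\le\sqrt N/10$, although the mean need not be demimetric. If $N$ is large and $L^N\ge180\sqrt N$, the mean can have spurious fixed points. The critical value of $\eta$ thus moves from about $1/(4N)$ to $(\log N+O(1))/(4N)$.

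*Key words and phrases.* Cesàro means, demimetric operator, strict pseudocontraction, Laguerre polynomial, forward-backward-forward method, viscosity approximation.

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space, let $A:\mathcal H\to2^{\mathcal H}$ be maximal monotone, and let $B:\mathcal H\to\mathcal H$ be monotone and Lipschitz. We are concerned with points $x^*$ that satisfy
$$0\in Ax^*+Bx^* \tag{1.1}$$
and are also fixed by given nonlinear operators. Tseng's method [20] solves (1.1) with weak convergence. Gibali and Thong [9] obtained strong convergence by adding an adaptive step size and Moudafi's viscosity term [13].

Let $\eta<1$. An operator $S:\mathcal H\to\mathcal H$ with $Fix(S)\ne\emptyset$ is *$\eta$-demimetric* [19] if
$$\langle x-p,x-Sx\rangle\ge\tfrac{1-\eta}2\|x-Sx\|^2\qquad(x\in\mathcal H,\ p\in Fix(S)).$$
Equivalently, $\|Sx-p\|^2\le\|x-p\|^2+\eta\|x-Sx\|^2$. The two-point version of this condition is
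$$\|Sx-Sy\|^2\le\|x-y\|^2+\eta\|(x-Sx)-(y-Sy)\|^2\qquad(x,y\in\mathcal H). \tag{1.2}$$
For $0\le\eta<1$ it defines the *$\eta$-strict pseudocontractions*, which are Lipschitz with constant $L=(1+\eta)/(1-\eta)$. In general, (1.2) says that $S$ is *conically $\theta$-averaged* with $\theta=1/(1-\eta)$, meaning that $Id+\theta^{-1}(S-Id)$ is nonexpansive [3]. The case $\eta=-1$ is firm nonexpansiveness.

Baillon [2] proved that the Cesàro means
$$M=\frac1N\sum_{k=0}^{N-1}S^k \tag{1.3}$$
of a nonexpansive operator with a fixed point converge weakly at each point as $N\to\infty$. Norm convergence can fail even for firmly nonexpansive $S$ [5]. Kirk [11] iterated a fixed mean of powers of a nonexpansive operator, and Shimizu and Takahashi [17] combined Cesàro means with an anchor. Osilike and Isiogugu [15] treated a class with $\eta>0$, but they relax $S$ to a quasi-nonexpansive operator before taking powers.

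Arfat, Kumam, Khan and Sa Ngiamsunthorn [1] proposed an inertial "visco-Cesàro means" Tseng method for demimetric operators and motivated it by Baillon's theorem. Their mean is an arithmetic mean of relaxed operators, and it contains no iterates. This suggests the following question.

> *Is the Cesàro mean (1.3) of a demimetric operator again demimetric, and for which $N$ and $\eta$ does the visco-Cesàro method converge when this mean is used?*

The known calculus treats compositions and convex combinations separately. See [14, 7] for averaged operators, [3] for conically averaged operators and [6] for demicontractions. For $\eta>0$ it cannot be applied to (1.3) term by term: $S=-L\,Id$ is an $\eta$-strict pseudocontraction, whereas $S^2=L^2Id$ is not demimetric. For firmly nonexpansive $S$, it gives the averagedness constant $1-H_N/N$, where $H_N=1+\frac12+\dots+\frac1N$.

We answer the question as follows.

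* The mean is demimetric with a uniform constant exactly when $\eta<1/\ell_N\sim1/(4N)$, and the best constant is an explicit rational function of $\eta$ (Theorem 3.1). This constant gives the sharp relaxation bound in the Tseng type method (Theorem 3.2).
* For firmly nonexpansive operators, the best averagedness constant of the mean is $1-N^{-1/2}+O(1/N)$ (Theorem 4.1).
* For strict pseudocontractions and $A=B=0$, convergence persists up to $L^N\asymp\sqrt N$, and no further (Theorem 3.3). For $\eta>1/(N-1)$, every relaxation of $M$ may move a point away from a fixed point, so the usual Fejér argument is unavailable. The square root does not show in the example $S=-L\,Id$, whose mean remains a contraction until $L^N$ is about $2N$.

To our knowledge these results are new. When $\eta$ is known, one can always relax $S$ before iterating. Our aim is to determine what the averaging itself achieves.

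Section 2 collects the tools, and Section 3 contains the main theorems. Section 4 gives applications. Section 5 constructs the examples that prove sharpness.

## 2. Preliminaries

Call a pair of vectors $(v,v')$ *admissible* if $\|v'\|^2\le\|v\|^2+\eta\|v-v'\|^2$, and *strictly admissible* if this inequality is strict. Expanding squares gives
$$\|v\|^2+\eta\|v-v'\|^2-\|v'\|^2=\frac{\|v\|^2-\|\eta v+(1-\eta)v'\|^2}{1-\eta}=(1-\eta)\langle v'+Lv,v-v'\rangle. \tag{2.1}$$

An operator $Id-S$ is *demiclosed at the origin* if $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$ imply $Sx=x$. We use the following standard facts [4, 19].

* Demiclosedness holds for nonexpansive $S$, and hence for every $S$ satisfying (1.2).
* The fixed point set of a demimetric operator is closed and convex.
* The operator $A+B$ is maximal monotone. Hence its zero set is closed and convex, and its graph is sequentially weak-strong closed.

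**Lemma 2.1.** *Let $(X_i,X_i')$ be finitely many pairs in $\mathbb R^d$ such that every $(X_i-X_j,X'_i-X'_j)$ is admissible. Then some $S:\mathbb R^d\to\mathbb R^d$ satisfies (1.2) and $SX_i=X_i'$ for all $i$.*

*Proof.* By (2.1), the map $X_i\mapsto\eta X_i+(1-\eta)X_i'$ is well defined and nonexpansive. Kirszbraun's theorem extends it to a nonexpansive $Q$ on $\mathbb R^d$. Take $S=(Q-\eta Id)/(1-\eta)$. □

**Lemma 2.2** ([18, §5.1 and Theorem 6.32]). *The Laguerre polynomials, with $\mathcal L_0=1$, satisfy*
$$t\mathcal L_i=-i\mathcal L_{i-1}+(2i+1)\mathcal L_i-(i+1)\mathcal L_{i+1},\qquad\sum_{i<m}\mathcal L_i=-\mathcal L_m',\qquad t\mathcal L_m''+(1-t)\mathcal L_m'+m\mathcal L_m=0.$$
*The zeros of $\mathcal L_m$ are simple and positive. The largest is asymptotic to $4m$.*

**Lemma 2.3** ([21]). *Let $b_n\ge0$ and $b_{n+1}\le(1-\psi_n)b_n+\psi_nc_n+d_n$ for large $n$. If $\psi_n\in(0,1)$, $\sum\psi_n=\infty$, $\limsup c_n\le0$ and $\sum|d_n|<\infty$, then $b_n\to0$.*

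The next lemma is a form of the usual viscosity argument (compare [16]) that allows an extra term in the Lyapunov function.

**Lemma 2.4.** *Let $\Gamma$ be nonempty, closed and convex. Let $h$ be a contraction with constant $\lambda\in[0,1)$, and let $\bar x=P_\Gamma h(\bar x)$. Let $g:\mathcal H\to[0,\infty)$ be Lipschitz, and put $\Phi(x)=\|x-\bar x\|^2+g(x)^2$. Suppose that*
$$u_{n+1}=z_n+\alpha_n(h(u_n)-u_n)+e_n,$$
*where $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\sum\|e_n\|<\infty$. Suppose also that there are numbers $r_n\ge0$ and $C>0$ such that:*

1. *$\Phi(z_n)\le\Phi(u_n)-r_n^2$ for large $n$;*
2. *$\|z_n-u_n\|+g(u_n)\le Cr_n$ for large $n$;*
3. *$r_{n_k}\to0$ and $u_{n_k}\rightharpoonup x^*$ imply $x^*\in\Gamma$.*

*Then $u_n\to\bar x$.*

*Proof.* Put $f_n=h(u_n)-u_n$ and $\Phi_n=\Phi(u_n)$. Below, $n$ is large and the $C_i$ are constants. We have $\|f_n\|^2\le C_1(1+\Phi_n)$ and $g(z_n)\le C_1r_n$. Hence
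$$\begin{aligned}\Phi(z_n+\alpha_nf_n)&\le\Phi(z_n)+2\alpha_n\langle f_n,u_n-\bar x\rangle+C_2\alpha_nr_n\|f_n\|+C_2\alpha_n^2\|f_n\|^2\\&\le\Phi_n-\tfrac34r_n^2+2\alpha_n\langle f_n,u_n-\bar x\rangle+C_3\alpha_n^2(1+\Phi_n).\end{aligned}$$
Moreover,
$$\langle f_n,u_n-\bar x\rangle\le-(1-\lambda)(\Phi_n-C^2r_n^2)+\langle h(\bar x)-\bar x,u_n-\bar x\rangle.$$
Since $\alpha_n\to0$, it follows that
$$\Phi(z_n+\alpha_nf_n)\le(1-(1-\lambda)\alpha_n)\Phi_n+\alpha_nc_n, \tag{2.2}$$
where $c_n=2\langle h(\bar x)-\bar x,u_n-\bar x\rangle+C_3\alpha_n-r_n^2/(2\alpha_n)$.

For some constant $D>0$ we have $c_n\le\frac{1-\lambda}2(\Phi_n+D^2)$, so the right side of (2.2) is at most $\max\{\Phi_n,D^2\}$. As $\sqrt\Phi$ is Lipschitz,
$$\sqrt{\Phi_{n+1}}\le\max\{\sqrt{\Phi_n},D\}+C_4\|e_n\|.$$
Thus $(\Phi_n)$ is bounded, and (2.2) holds with $\Phi_{n+1}$ on the left, up to a summable error.

Suppose that $c_n\ge\varepsilon>0$ along a subsequence. Along it, $r_n^2=O(\alpha_n)\to0$. A further subsequence of $(u_n)$ converges weakly to some $x^*$, which lies in $\Gamma$ by condition 3. Then $\langle h(\bar x)-\bar x,x^*-\bar x\rangle\le0$, contradicting $c_n\ge\varepsilon$. So $\limsup c_n\le0$, and Lemma 2.3 applies. □

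## 3. Main results

Fix $N\ge2$ and put $m=N-1$. Let $t_1<\dots<t_m=\ell_N$ be the zeros of $\mathcal L_m$. For $\eta<1/\ell_N$, define
$$\kappa=m+\sum_{j=1}^m\frac\eta{1-\eta t_j},\qquad\gamma_N^*(\eta)=\frac N\kappa.$$
Lemma 3.4 will show that $\kappa>0$. For $1/\ell_N\le\eta<1$, put $\gamma_N^*(\eta)=0$.

For a finite family $S_1,\dots,S_m$, let
$$U_0=Id,\qquad U_k=S_k\cdots S_1,\qquad M=\frac1N\sum_{k=0}^mU_k.$$
When every $S_k$ equals $S$, this is (1.3).

**Theorem 3.1.** (a) *Let $\eta<1/\ell_N$, and let $S_1,\dots,S_m$ be $\eta$-demimetric with $F=\bigcap_kFix(S_k)\neq\emptyset$. Then $Fix(M)=F$, and $M$ is $(1-\gamma_N^*(\eta))$-demimetric. If every $Id-S_k$ is demiclosed at the origin, so is $Id-M$.*

(b) *Let $\eta<1$ and $\gamma_0>\gamma_N^*(\eta)$. There is a Lipschitz $\eta$-demimetric operator $S$ on $\mathbb R^4$, with $Fix(S)=\{0\}$, whose mean (1.3) is not $(1-\gamma_0)$-demimetric.*

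Now let $h$ be a contraction on $\mathcal H$, and let $B$ be $\rho$-Lipschitz with $\rho>0$. Take $\gamma,\mu_1>0$, $\sigma\in(0,1)$ and $\xi_n\in[0,1)$. Put $M_\gamma=(1-\gamma)Id+\gamma M$. Starting from $x_0,x_1\in\mathcal H$, consider the scheme of [1] with this mean:
$$\begin{cases}u_n=x_n+\xi_n(x_n-x_{n-1}),\\ v_n=(Id+\mu_nA)^{-1}(u_n-\mu_nBu_n),\\ w_n=v_n-\mu_n(Bv_n-Bu_n),\\ x_{n+1}=\alpha_nh(x_n)+(1-\alpha_n-\beta_n)x_n+\beta_nM_\gamma w_n.\end{cases} \tag{3.1}$$
The step sizes are
$$\mu_{n+1}=\min\Big\{\mu_n,\frac{\sigma\|u_n-v_n\|}{\|Bu_n-Bv_n\|}\Big\},$$
with $\mu_{n+1}=\mu_n$ if the denominator vanishes. The control conditions are:

(C1) $\sum\xi_n\|x_n-x_{n-1}\|<\infty$;

(C2) $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $0<\beta_*\le\beta_n\le1-\alpha_n$ for a constant $\beta_*$.

**Theorem 3.2.** (a) *Let $S_1,\dots,S_m$ be $\eta$-demimetric, with every $Id-S_k$ demiclosed at the origin. Suppose that $\Gamma=(A+B)^{-1}(0)\cap\bigcap_kFix(S_k)\ne\emptyset$ and that (C1)–(C2) hold. If $0<\gamma<\gamma_N^*(\eta)$, then $(x_n)$ converges strongly to $\bar x=P_\Gamma h(\bar x)$.*

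(b) *Suppose that (C2) holds and $\gamma\liminf\beta_n>\gamma_N^*(\eta)$. There is a Lipschitz $\eta$-demimetric operator $S$ on $\mathbb R^4$, with $Fix(S)=\{0\}$, such that $\|x_n\|\to\infty$ for $S_k=S$, $A=B=h=0$, $\xi_n=0$ and a suitable $x_1$.*

Taking $\beta_n=1-\alpha_n$ shows that the bound in (a) cannot be increased. If $\eta\ge1/\ell_N$, no choice of $\gamma$, $(\alpha_n)$ and $(\beta_n)$ satisfying (C2) works for the whole class. Strict pseudocontractions behave differently.

**Theorem 3.3.** *Let $0<\eta<1$ and $L=(1+\eta)/(1-\eta)$. Consider (3.1) with $A=B=0$ and the mean (1.3).*

(a) *Suppose that $L^N\le\sqrt N/10$, and let $S:\mathcal H\to\mathcal H$ be an $\eta$-strict pseudocontraction with $\Gamma=Fix(S)\ne\emptyset$. Then $Fix(M)=\Gamma$. If $0<\gamma\le1$ and (C1)–(C2) hold, then $(x_n)$ converges strongly to $\bar x=P_\Gamma h(\bar x)$.*

(b) *There is an absolute constant $N_0$ with the following property. If $N\ge N_0$ and $L^N\ge180\sqrt N$, there are an $\eta$-strict pseudocontraction $S$ on $\mathbb R^3$ with $S0=0$ and a point $x^\circ$ such that $Mx^\circ=x^\circ\ne Sx^\circ$. For $h\equiv x^\circ$ and $x_0=x_1=x^\circ$, the iteration stays at $x^\circ$ for every choice of parameters.*

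Since $\log L=2\eta+O(\eta^3)$, the transition occurs at $\eta=(\log N+O(1))/(4N)$.

We prove the three parts (a) in this section and the three parts (b) in Section 5. For $y=(y_1,\dots,y_m)\in\mathcal H^m$, put $y_0=0$ and
$$q(y)=\sum_{k=1}^m\|y_k\|^2-\eta\sum_{k=1}^m(N-k)\|y_k-y_{k-1}\|^2.$$
The following lemma is a discrete Wirtinger type inequality. The link between such inequalities and zeros of orthogonal polynomials is classical [12].

**Lemma 3.4.** (i) *If $\eta<1/\ell_N$, then $\kappa>0$, and for some $c>0$,*
$$q(y)\ge c\sum_k\|y_k\|^2,\qquad q(y)\ge\kappa^{-1}\Big\|\sum_ky_k\Big\|^2\qquad(y\in\mathcal H^m).$$

(ii) *If $\eta<1$ and $\gamma_0>\gamma_N^*(\eta)$, there is $y\in\mathbb R^m$ with $Y=\sum_ky_k\ne0$ and $Nq(y)<\gamma_0Y^2$.*

*Proof.* By expanding in an orthonormal basis, it suffices to treat real $y_k$. Put $z_i=y_{m-i}$, so that $z_m=0$. Then $q(y)=z^T(I-\eta J)z$, where $J$ is the symmetric $m\times m$ matrix given by
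$$(Jz)_i=-iz_{i-1}+(2i+1)z_i-(i+1)z_{i+1}\qquad(0\le i<m).$$
By Lemma 2.2, $J$ has the eigenvalues $t_j$, with eigenvectors $(\mathcal L_i(t_j))_{i<m}$.

Let $\eta<1/\ell_N$. Then $I-\eta J$ is positive definite, which gives the first inequality. Put $\zeta=(I-\eta J)^{-1}\mathbf1$. For $\eta\ne0$ and $t=1/\eta$, the recurrence shows that $\zeta_i=1-\mathcal L_i(t)/\mathcal L_m(t)$. Therefore
$$\mathbf1^T\zeta=m+\frac{\mathcal L_m'(t)}{\mathcal L_m(t)}=\kappa.$$
The equality $\mathbf1^T\zeta=\kappa$ also holds for $\eta=0$. Thus $\kappa>0$. The Cauchy–Schwarz inequality for $I-\eta J$ gives the second inequality. The choice $z=\zeta$ has $q(y)=Y=\kappa$, which proves (ii) in this case.

If $\eta\ge1/\ell_N$, take $z_i=\mathcal L_i(\ell_N)$. Then $q(y)\le0$ and $Y=-\mathcal L_m'(\ell_N)\ne0$. □

**Proof of Theorem 3.1(a).** Consider any vectors $X_0,\dots,X_m$ whose consecutive pairs $(X_{k-1},X_k)$ are admissible. Let $\bar X$ be their mean, and put $y_k=X_k-X_0$. Adding the first $k$ admissibility inequalities gives
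$$-2\langle X_0,y_k\rangle\ge\|y_k\|^2-\eta\sum_{j=1}^k\|y_j-y_{j-1}\|^2.$$
Sum over $k$ and apply Lemma 3.4:
$$2N\langle X_0,X_0-\bar X\rangle\ge q(y)\ge\max\Big\{c\sum_k\|y_k\|^2,\ N\gamma_N^*(\eta)\|X_0-\bar X\|^2\Big\}. \tag{3.2}$$

Now take $X_k=U_kx-p$ with $p\in F$. If $Mx=x$, then (3.2) gives $U_kx=x$ for all $k$, so $x\in F$. The reverse inclusion is clear, and (3.2) then gives the demimetric inequality for $M$.

Finally, let $x_n\rightharpoonup x$ and $x_n-Mx_n\to0$. By (3.2), $U_kx_n-x_n\to0$ for each $k$. Hence $U_{k-1}x_n\rightharpoonup x$ and $(Id-S_k)U_{k-1}x_n\to0$. Demiclosedness gives $x\in F$. □

**Proof of Theorem 3.2(a).**

**Step 1.** *Reduction to Lemma 2.4.* Put $z_n=(1-\beta_n)u_n+\beta_nM_\gamma w_n$. Then
$$u_{n+1}=z_n+\alpha_n(h(u_n)-u_n)+e_n,\qquad\|e_n\|\le\|u_{n+1}-x_{n+1}\|+\|u_n-x_n\|. \tag{3.3}$$
By (C1), $\sum\|e_n\|<\infty$ and $u_n-x_n\to0$.

**Step 2.** *The descent estimate.* As in [9], $(\mu_n)$ is nonincreasing and bounded below by $\min\{\mu_1,\sigma/\rho\}$. Fix $\sigma'\in(\sigma,1)$. For large $n$,
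$$\|w_n-v_n\|\le\sigma\frac{\mu_n}{\mu_{n+1}}\|u_n-v_n\|\le\sigma'\|u_n-v_n\|.$$
Since $(u_n-w_n)/\mu_n\in(A+B)v_n$, monotonicity gives $\langle u_n-w_n,v_n-\bar x\rangle\ge0$. This is equivalent to
$$\|w_n-\bar x\|^2\le\|u_n-\bar x\|^2-\|u_n-v_n\|^2+\|w_n-v_n\|^2.$$
By Theorem 3.1(a),
$$\|M_\gamma w_n-\bar x\|^2\le\|w_n-\bar x\|^2-\gamma(\gamma_N^*(\eta)-\gamma)\|w_n-Mw_n\|^2.$$
So conditions 1 and 2 of Lemma 2.4 hold with $g=0$ and
$$r_n^2=\beta_*\big[(1-\sigma'^2)\|u_n-v_n\|^2+\gamma(\gamma_N^*(\eta)-\gamma)\|w_n-Mw_n\|^2\big].$$

**Step 3.** *Weak cluster points.* Suppose that $r_n\to0$ and $u_n\rightharpoonup x^*$ along a subsequence. Along it, $v_n\rightharpoonup x^*$, $w_n\rightharpoonup x^*$, $(u_n-w_n)/\mu_n\to0$ and $w_n-Mw_n\to0$. Closedness of the graph of $A+B$ and Theorem 3.1(a) give $x^*\in\Gamma$. Lemma 2.4 completes the proof. □

The next proof adds a gap function to the squared distance. It is a regularized function of Fitzpatrick type [8]. Smoothed gaps are also used for restarted averaging in convex optimization [10], and the telescoping in Step 2 is the one from the proof of Baillon's theorem. The new difficulty is that the orbit may expand by a factor $L^N$ within one mean.

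**Proof of Theorem 3.3(a).** The hypothesis implies $N>100$. Also $4N\eta\le2N\log L\le\log(N/100)$, so $\eta\le1/400$. Put $R=Id-S$ and $Q=Id-(1-\eta)R$.

**Step 1.** *The gap function.* Define
$$\psi(x,y)=2\langle x-y,Ry\rangle+(1-\eta)\|Ry\|^2=\|Sy-x\|^2-\|y-x\|^2-\eta\|Ry\|^2.$$
This function is affine in $x$, and
$$\|Qy-x\|^2=\|y-x\|^2+(1-\eta)\psi(x,y). \tag{3.4}$$
Inequality (1.2) reads $(1-\eta)\|Rx-Ry\|^2\le2\langle x-y,Rx-Ry\rangle$. It yields
$$\psi(x,y)\le2\langle x-Qy,Rx\rangle-(1-\eta)\|Rx\|^2=\|x-Qy\|^2-\|Sx-Qy\|^2+\eta\|Rx\|^2. \tag{3.5}$$
Set
$$\varphi(x,y)=\psi(x,y)-\tfrac2N\|Qy-x\|^2,\qquad G(x)=\sup_{y\in\mathcal H}\varphi(x,y).$$
By (3.4),
$$\varphi(x,y)=\vartheta\psi(x,y)-\tfrac2N\|y-x\|^2,\qquad\vartheta=1-\tfrac{2(1-\eta)}N\ge\tfrac{49}{50}. \tag{3.6}$$
Taking $y=x$ in (3.6), and using (3.5) for the upper bound, we obtain
$$\tfrac12\|Rx\|^2\le G(x)\le\tfrac N2\|Rx\|^2. \tag{3.7}$$

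For $p\in\Gamma$, put
$$\Phi(x)=\|x-p\|^2+\tfrac N{80}G(x).$$
The function $G+\frac2N\|\cdot-p\|^2$ is a supremum of affine functions. Hence $\Phi$ is convex.

**Step 2.** *For every $x$,*
$$\Phi(Mx)\le\Phi(x)-\tfrac N{240}G(x). \tag{3.8}$$

Write $X_k=S^kx$, $z=Mx$, $G=G(x)$ and
$$V=\frac1N\sum_{k<N}\|X_k-z\|^2,\qquad E=\eta\sum_{k<N}\|RX_k\|^2.$$
We have $\|RX_k\|\le L^k\|Rx\|$ and $L^2-1\ge4\eta$. By the hypothesis and (3.7),
$$E\le\tfrac14L^{2N}\|Rx\|^2\le\tfrac N{200}G.$$
Since $\|X_k-p\|^2\le\|x-p\|^2+E$ for $k<N$, the variance identity gives
$$\|z-p\|^2\le\|x-p\|^2+\tfrac N{200}G-V. \tag{3.9}$$

Next put $D_k=\|X_k-x\|^2$ and $D=\max_{0\le k\le N/20}D_k$. By the definition of $\psi$ and (3.6),
$$D_{k+1}-D_k=\psi(x,X_k)+\eta\|RX_k\|^2\le\tfrac{50}{49}\big(G+\tfrac2ND_k\big)+\eta\|RX_k\|^2.$$
Summing gives $D\le\frac5{98}NG+\frac5{49}D+\frac N{200}G$, and hence $D\le NG/16$. There are more than $N/20$ indices $k$ with $0\le k\le N/20$, so one of them satisfies $\|X_k-z\|^2\le20V$. Consequently,
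$$\|x-z\|^2\le\tfrac N8G+40V. \tag{3.10}$$

Finally, use the affinity of $\psi$ and telescope (3.5). For every $y$,
$$\psi(z,y)=\frac1N\sum_{k<N}\psi(X_k,y)\le\frac{\|x-Qy\|^2+E}N\le\frac2N\|x-z\|^2+\frac2N\|z-Qy\|^2+\frac EN.$$
Together with (3.10), this gives
$$G(z)\le\tfrac2N\|x-z\|^2+\tfrac1{200}G\le\tfrac{51}{200}G+\tfrac{80}NV. \tag{3.11}$$
Add $N/80$ times (3.11) to (3.9). The terms in $V$ cancel, and
$$\Phi(z)\le\|x-p\|^2+\tfrac N{80}\cdot\tfrac{131}{200}G.$$
This proves (3.8). By (3.7) and (3.8), $Fix(M)=\Gamma$.

**Step 3.** *The function $\sqrt G$ is Lipschitz.* In the supremum defining $G(x)$, it suffices to consider $y$ with $\varphi(x,y)\ge0$. For such $y$, (3.4) and (3.5) give
$$\|y-x\|\le\|Qy-x\|\le N\|Rx\|.$$
Hence $(1-\eta)\|Ry\|=\|y-Qy\|\le2N\|Rx\|$. For any $x'$,
$$\varphi(x',y)-\varphi(x,y)=2\langle x'-x,Ry\rangle+\tfrac4N\langle x'-x,Qy-x\rangle-\tfrac2N\|x'-x\|^2.$$
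With $d=\|x'-x\|$, (3.7) therefore gives
$$G(x')\ge G(x)-C\sqrt{G(x)}\,d-d^2,$$
where $C$ depends only on $N$. It follows that $\sqrt{G(x)}\le\sqrt{G(x')}+(C+1)d$.

**Step 4.** *Strong convergence.* Take $p=\bar x$. Here $w_n=u_n$, so (3.3) holds with $z_n=(1-\gamma\beta_n)u_n+\gamma\beta_nMu_n$. Apply Lemma 2.4 with
$$g=\sqrt{NG/80},\qquad r_n^2=\gamma\beta_*NG(u_n)/240.$$
Condition 1 follows from (3.8) and the convexity of $\Phi$. Condition 2 follows from (3.7) and $\|Mx-x\|\le NL^N\|Rx\|$. Condition 3 follows from (3.7) and demiclosedness. □

## 4. Applications

**Averagedness of Cesàro means.** Estimate (3.2) also applies to the difference of two orbits.

**Theorem 4.1.** *Let $S_1,\dots,S_m$ satisfy (1.2) with $\eta<1/\ell_N$. Then $M$ is conically $1/\gamma_N^*(\eta)$-averaged. No smaller constant works, even for powers of a single operator on $\mathbb R^2$. For firmly nonexpansive operators, the best constant $\theta_N$ satisfies*
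$$1-\frac1{\sqrt N}-\frac1{2N}<\theta_N<1-\frac1{\sqrt N}.$$

*Proof.* Apply (3.2) to $X_k=U_kx-U_kx'$. It shows that $Id+\gamma_N^*(\eta)(M-Id)$ is nonexpansive.

Let $\gamma_0>\gamma_N^*(\eta)$. Take the complex numbers $\omega_k$ and $\omega$ from Step 1 of Example 5.1. Choose $r\in(0,1)$ with $r^2<1+\eta(1-r)^2$. For $0\le k<m$, prescribe
$$r^k\mapsto r^{k+1},\qquad r^k+\varepsilon'\omega_k\mapsto r^{k+1}+\varepsilon'\omega_{k+1}.$$
The two data with the same index $k$ have an admissible difference by (5.1). For different indices, the differences are small perturbations of strictly admissible pairs $(v,rv)$. So Lemma 2.1 applies for small $\varepsilon'>0$. The resulting mean satisfies $M(1+\varepsilon')-M(1)=\varepsilon'\omega$. By (5.2), $Id+\gamma_0(M-Id)$ is not nonexpansive.

For $\eta=-1$, we have $\theta_N=1-(1+f)/N$, where $f=\sum_j(1+t_j)^{-1}$. At $t=-1$,
$$\mathcal L_m'/\mathcal L_m=-f,\qquad\mathcal L_m''/\mathcal L_m=f^2-\sum_j(1+t_j)^{-2}.$$
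The differential equation in Lemma 2.2 gives
$$f^2+2f-m=\sum_j(1+t_j)^{-2}\in(0,f).$$
Hence $\sqrt N<1+f<\sqrt N+\frac12$. □

**Over-relaxed proximal iterations.** Let $T$ be maximal monotone and $s>2$. Put
$$S=Id+s\big((Id+T)^{-1}-Id\big).$$
By Minty's correspondence [4], these operators are exactly the strict pseudocontractions with $\eta=1-2/s$. Here $L=s-1$ and $Fix(S)=T^{-1}(0)$. Theorem 3.3 therefore measures how far averaging extends the classical relaxation bound $2$.

**Corollary 4.2.** *Use the mean (1.3) of this operator in (3.1), with $A=B=0$, $0<\gamma\le1$ and (C1)–(C2). If $T$ has a zero and $(s-1)^N\le\sqrt N/10$, then $(x_n)$ converges strongly to a zero of $T$. If $N\ge N_0$ and $(s-1)^N\ge180\sqrt N$, this conclusion fails for some $h$, some starting points and some $T$ on $\mathbb R^3$ that has a zero.*

## 5. Examples and numerical values

**Example 5.1** (proof of Theorems 3.1(b) and 3.2(b)). Let $\gamma_0>\gamma_N^*(\eta)$.

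**Step 1.** *A finite orbit in the plane.* Take $y$ and $Y$ from Lemma 3.4(ii). For $\tau,\varepsilon>0$ and $0\le k\le m$, set
$$c_k=y_k^2-\eta\sum_{j=1}^k(y_j-y_{j-1})^2+k\tau,\qquad\omega_k=1+\mathrm i\varepsilon y_k-\tfrac12\varepsilon^2c_k,\qquad\omega=\frac1N\sum_{k=0}^m\omega_k.$$
Then $\omega_0=1$, and $\omega$ is not real. Since $\sum c_k=q(y)+\tau mN/2$, we can fix $\tau$ so that $N\sum c_k<\gamma_0Y^2$. For small $\varepsilon$,
$$|\omega_k|^2-|\omega_{k-1}|^2-\eta|\omega_k-\omega_{k-1}|^2=-\tau\varepsilon^2+O(\varepsilon^4)<0, \tag{5.1}$$
$$|1+\gamma_0(\omega-1)|^2=1+\frac{\gamma_0\varepsilon^2}{N^2}\Big(\gamma_0Y^2-N\sum c_k\Big)+O(\varepsilon^4)>1. \tag{5.2}$$

**Step 2.** *The operator.* In $\mathbb C^2=\mathbb R^4$, put
$$X_k=(\omega_k,\varepsilon'k\omega_k)\quad(0\le k<m),\qquad X_m=\Big(\omega_m,-\varepsilon'\sum_{k<m}k\omega_k\Big).$$
These points have mean $(\omega,0)$. The complex lines $\mathbb CX_0,\dots,\mathbb CX_{m-1}$ are distinct. For small $\varepsilon'>0$, (5.1) and (2.1) show that $Z_k=\eta X_k+(1-\eta)X_{k+1}$ satisfies $\|Z_k\|<\|X_k\|$.

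Let $(\cdot|\cdot)$ be the Hermitian product, linear in its first argument. Define $Q0=0$ and
$$Qx=\sum_{k<m}\chi\left(\frac{|(x|X_k)|}{\|x\|\|X_k\|}\right)\frac{(x|X_k)}{\|X_k\|^2}Z_k\qquad(x\ne0).$$
Here $\chi:[0,1]\to[0,1]$ is smooth, $\chi(1)=1$, and $\chi$ is supported so near $1$ that at most one summand is nonzero.

The map $Q$ is positively homogeneous and smooth away from $0$, so it is Lipschitz. Also $\|Qx\|<\|x\|$ for $x\ne0$. Therefore $S=(Q-\eta Id)/(1-\eta)$ is Lipschitz and $\eta$-demimetric, with $Fix(S)=\{0\}$. For $w\in\mathbb C$ and $k<m$, we have $S(wX_k)=wX_{k+1}$. Thus
$$M(w,0)=(\omega w,0).$$
By (5.2), $M$ is not $(1-\gamma_0)$-demimetric.

**Step 3.** *Divergence.* For Theorem 3.2(b), choose $\gamma_N^*(\eta)<\gamma_0<\gamma\liminf\beta_n$ and $x_1=(1,0)$. Then
$$x_{n+1}=\big(1-\alpha_n+\gamma\beta_n(\omega-1)\big)x_n.$$
No factor vanishes, because $\omega$ is not real. The function $s\mapsto|1+s(\omega-1)|$ is convex and equals $1$ at $0$. By (5.2), the moduli of the factors therefore have lower limit greater than $1$. Hence $\|x_n\|\to\infty$. □

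**Example 5.2** (the mean in Theorem 3.3 need not be demimetric). Let $1/m<\eta<1$. Use the formulas of Step 1 above with $y_k=0$ for even $k$, $y_k=1$ for odd $k$, and $0<\tau<\eta-1/m$. Then $c_k=y_k-k(\eta-\tau)$ and $\sum c_k<0$. Hence $\operatorname{Re}\omega>1$.

Prescribe $0\mapsto0$ and $\omega_k\mapsto\omega_{k+1}$ for $k<m$. The differences are admissible for small $\varepsilon$:

* for differences with the datum $0\mapsto0$, this is (5.1);
* for indices of equal parity, $\omega_{i+1}-\omega_{j+1}=\omega_i-\omega_j$;
* for indices of opposite parity, the left side of (2.1) equals $4\eta\varepsilon^2+O(\varepsilon^4)$.

Lemma 2.1 gives an $\eta$-strict pseudocontraction of the plane with $S0=0$ and $M(1)=\omega$. For every $\gamma>0$, the operator $M_\gamma$ moves $1$ farther from the fixed point $0$.

**Example 5.3** (proof of Theorem 3.3(b)). The class of $\eta$-strict pseudocontractions increases with $\eta$, so we may assume that $L^N=180\sqrt N$. Throughout, $N$ is sufficiently large, and asymptotic notation refers to $N\to\infty$.

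We construct points $X_k=(s_k,(-1)^ka_k,c_k)$, $0\le k\le m$, whose mean is $X_0$. The second coordinate oscillates and grows to order $\sqrt N$. A late reduction in its growth leaves room for the first coordinate to drift and restore the mean. The third coordinate compensates for the start of the oscillation.

**Step 1.** *The orbit.* Put $\delta=(L-1)/2\sim\log N/(4N)$. Let $k_1$ be the least integer with $L^{k_1}\ge3$, and let $k_2=m-k_1$. Then $L^{k_1}\to3$ and $k_1\sim\log3/(2\delta)=o(N)$. Define
$$b_k=\begin{cases}\frac12(L^k-1),&0\le k\le k_1,\\[2pt] \frac12+\frac12(1-2L^{-k_1})L^k,&k_1\le k\le k_2,\\[2pt] \frac b2(1+L^{k-k_2}),&k_2\le k\le m,\end{cases}$$
where $b=b_{k_2}\sim L^N/18=10\sqrt N$. Direct calculation gives $b_{k+1}-b_k\ge\delta L^k/6$ and
$$g_k:=Lb_k-b_{k+1}=\begin{cases}-\delta,&0\le k<k_1,\\ \delta,&k_1\le k<k_2,\\ \delta b,&k_2\le k<m.\end{cases}$$

Put $a_k=b_k+tL^k$, where $t$ solves the linear equation
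$$Nt=\sum_{k=0}^m(-1)^k(b_k+tL^k).$$
The sequences $(b_k)$ and $(L^k)$ are nonnegative and increasing, so both alternating sums are $O(\sqrt N)$. Thus $t$ exists and $t=O(N^{-1/2})$. It follows that
$$La_k-a_{k+1}=g_k,\qquad a_{k+1}-a_k\ge\tfrac12(b_{k+1}-b_k)>0.$$
The sequence $d_k=a_k+a_{k+1}$ is increasing and satisfies
$$-1\le d_k\le3\quad(k<k_1),\qquad d_k\ge1\quad(k\ge k_1),\qquad d_{k_2-1}\sim2b. \tag{5.3}$$
Since $b_{k+1}-b_k\ge\delta b$ for $k\ge k_2$, we also have
$$d_j-d_{k_2-1}\ge\tfrac12\delta b\,(j+1-k_2)\qquad(j\ge k_2). \tag{5.4}$$

Define the other two coordinates by
$$s_0=2,\qquad s_k=\nu\max\{k-k_2,0\}\quad(k\ge1),\qquad\nu=\frac{4m}{k_1(k_1+1)},$$
$$c_k=(-1)^k\quad(k\ge1),\qquad c_0=\frac1m\sum_{k=1}^m(-1)^k.$$
In each coordinate, the mean of $X_0,\dots,X_m$ is $X_0$. Also $X_1\ne X_0$.

**Step 2.** *The inequalities to be checked.* For $0\le k<m$, put
$$p_k=X_{k+1}+LX_k,\qquad r_k=X_k-X_{k+1}.$$
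Represent the datum $0\mapsto0$ by an extra index $*$, with $p_*=r_*=0$ and $g_*=d_*=0$. By (2.1) and Lemma 2.1, it suffices to show that
$$\langle p_i-p_j,r_i-r_j\rangle=\Pi_1+\Pi_2+\Pi_3\ge0$$
for all distinct indices, where $\Pi_l$ is the contribution of the $l$th coordinate.

In the first coordinate, $(p_0,r_0)=(2L,2)$, and $(p_k,r_k)=(0,0)$ for $1\le k<k_2$. For $k\ge k_2$, we have $r_k=-\nu$ and $0<p_k\le3\nu(k+1-k_2)$.

In the second coordinate, $(p_k,r_k)=(-1)^k(g_k,d_k)$. Thus
$$\Pi_2=(g_i-\epsilon g_j)(d_i-\epsilon d_j),\qquad\epsilon=(-1)^{i+j},$$
where either sign may be used if one index is $*$. For equal parities, $\Pi_2\ge0$ because $(g_k)$ and $(d_k)$ are nondecreasing. By (5.3), $\Pi_2\ge-12\delta$ for opposite parities, and $\Pi_2\ge-3\delta$ for pairs containing $*$.

In the third coordinate, $(p_k,r_k)=(-1)^k(2\delta,2)$ for $k\ge1$, while $(p_0,r_0)\to(-1,1)$. For pairs not containing $0$, the value of $\Pi_3$ is $0$ for equal parities, $16\delta$ for opposite parities, and $4\delta$ if one index is $*$. For pairs containing $0$, we have $\Pi_3\ge-3-o(1)$.

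**Step 3.** *Verification.* Put $\mathcal I=\{*,1,\dots,k_2-1\}$ and $\mathcal J=\{k_2,\dots,m-1\}$.

*Case A: both indices lie in $\mathcal I$, or both lie in $\mathcal J$.* Then $\Pi_1=0$, and Step 2 gives $\Pi_2+\Pi_3\ge0$.

*Case B: $i\in\mathcal I$ and $j\in\mathcal J$.* Here $|g_i|\le\delta$ and $|d_i|\le d_{k_2-1}$. By (5.4),
$$\Pi_2\ge\tfrac14\delta^2b^2(j+1-k_2).$$
Also $\Pi_1\ge-3\nu^2(j+1-k_2)$ and $\Pi_3\ge0$. The sum is positive, because $\nu/(\delta b)=O(\delta\sqrt N)\to0$.

*Case C: $i=0$ and $j\in\mathcal I$.* The sum is at least $4L-12\delta-3-o(1)>0$.

*Case D: $i=0$ and $j\in\mathcal J$.* Since $\nu k_1\sim8N\delta/\log3$,
$$\Pi_1\ge4-3\nu k_1(2+\nu)\ge4-48N\delta.$$
By (5.3),
$$\Pi_2\ge\delta(b-1)(d_{k_2-1}-3)\ge100N\delta.$$
As $\Pi_3\ge-3-o(1)$, the sum is again positive.

Lemma 2.1 now gives an $\eta$-strict pseudocontraction with $S0=0$ and $SX_k=X_{k+1}$ for $k<m$. The point $x^\circ=X_0$ has the required properties. □

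Table 1 lists the first thresholds. It also compares the best constant $\theta_N$ of Theorem 4.1 with the constant obtained term by term.

**Table 1.** Values computed from the formulas above.

| $N$ | $1/\ell_N$ | $\theta_N$ | $1-H_N/N$ |
|---|---|---|---|
| 2 | 1 | 1/4 | 1/4 |
| 3 | 0.2929… | 8/21 | 7/18 |
| 4 | 0.1589… | 63/136 | 23/48 |
| 5 | 0.1064… | 544/1045 | 163/300 |

Here the entry for $N=3$ in the second column is $1-1/\sqrt2$, rounded to four decimal places.

**Conclusion.** The Cesàro mean of $N$ demimetric steps is governed exactly by the zeros of $\mathcal L_{N-1}$. For strict pseudocontractions, the visco-Cesàro method continues to converge after Fejér monotonicity is lost, up to $L^N\asymp\sqrt N$. The constants $1/10$ and $180$ have not been optimized. The enlarged range is proved only without the Tseng step, and the endpoint $\gamma=\gamma_N^*(\eta)$ of Theorem 3.2 is not treated.

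## References

[1] Arfat, Y.; Kumam, P.; Khan, M. A. A.; Sa Ngiamsunthorn, P. An accelerated Visco-Cesaro means Tseng type splitting method for fixed point and monotone inclusion problems. *Carpathian J. Math.* **38** (2022), 281–297.

[2] Baillon, J. B. Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert. *C. R. Acad. Sci. Paris Sér. A-B* **280** (1975), A1511–A1514.

[3] Bartz, S.; Dao, M. N.; Phan, H. M. Conical averagedness and convergence analysis of fixed point algorithms. *J. Global Optim.* **82** (2022), 351–373.

[4] Bauschke, H. H.; Combettes, P. L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.

[5] Bauschke, H. H.; Tung, T. T. Cesàro means of firmly nonexpansive iterates need not converge strongly. arXiv:2605.25491.

[6] Cegielski, A. Strict pseudocontractions and demicontractions, their properties and applications. arXiv:2307.07337.

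[7] Combettes, P. L.; Yamada, I. Compositions and convex combinations of averaged nonexpansive operators. *J. Math. Anal. Appl.* **425** (2015), 55–70.

[8] Fitzpatrick, S. Representing monotone operators by convex functions. *Proc. Centre Math. Anal. Austral. Nat. Univ.* **20** (1988), 59–65.

[9] Gibali, A.; Thong, D. V. Tseng type methods for solving inclusion problems and its applications. *Calcolo* **55** (2018), 49.

[10] Fercoq, O. Quadratic error bound of the smoothed gap and the restarted averaged primal-dual hybrid gradient. *Open J. Math. Optim.* **4** (2023).

[11] Kirk, W. A. On successive approximations for nonexpansive mappings in Banach spaces. *Glasgow Math. J.* **12** (1971), 6–9.

[12] Milovanović, G. V.; Milovanović, I. Ž. On discrete inequalities of Wirtinger's type. *J. Math. Anal. Appl.* **88** (1982), 378–387.

[13] Moudafi, A. Viscosity approximation methods for fixed-points problems. *J. Math. Anal. Appl.* **241** (2000), 46–55.

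[14] Ogura, N.; Yamada, I. Non-strictly convex minimization over the fixed point set of an asymptotically shrinking nonexpansive mapping. *Numer. Funct. Anal. Optim.* **23** (2002), 113–137.

[15] Osilike, M. O.; Isiogugu, F. O. Weak and strong convergence theorems for nonspreading-type mappings in Hilbert spaces. *Nonlinear Anal.* **74** (2011), 1814–1822.

[16] Saejung, S.; Yotkaew, P. Approximation of zeros of inverse strongly monotone operators in Banach spaces. *Nonlinear Anal.* **75** (2012), 742–750.

[17] Shimizu, T.; Takahashi, W. Strong convergence to common fixed points of families of nonexpansive mappings. *J. Math. Anal. Appl.* **211** (1997), 71–83.

[18] Szegő, G. *Orthogonal Polynomials*, 4th ed. American Mathematical Society, 1975.

[19] Takahashi, W. The split common fixed point problem and the shrinking projection method in Banach spaces. *J. Convex Anal.* **24** (2017), 1015–1028.

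[20] Tseng, P. A modified forward-backward splitting method for maximal monotone mappings. *SIAM J. Control Optim.* **38** (2000), 431–446.

[21] Xu, H. K. Iterative algorithms for nonlinear operators. *J. London Math. Soc.* **66** (2002), 240–256.
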